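\documentclass[a4paper,reqno]{amsart}
\usepackage{bm,enumerate,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}
\newcommand{\mat}[1]{\bm{\mathsf{#1}}}
\newcommand{\I}{\mat I_m}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|_\infty}
\newcommand{\sr}[1]{\varrho\left(#1\right)}
\newcommand{\HH}{\mathcal H_m}
\newcommand{\MM}{\mathfrak M}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\sgn}{sgn}

\title[The optimal Sassenfeld index]{The optimal Sassenfeld index of an H-matrix\\ and the logarithmic mean}
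\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how small the Sassenfeld index of an H-matrix can be made by a triangular preconditioner, if the unknowns may be renumbered and rescaled. Let $r\in(0,1)$ be the Jacobi spectral radius of the comparison matrix. We prove that the infimum is at most the solution $\lambda\in(0,1)$ of $\lambda\log(1/\lambda)=r(1-\lambda)$, and that no smaller bound in terms of $r$ alone exists. In particular, the Gau\ss-Seidel method converges at least at this rate in a suitable ordering. For matrices with symmetric moduli we also prove a lower bound in terms of the two extreme Jacobi eigenvalues. For irreducible matrices it is attained by multicolor orderings that meet Hoffman's chromatic bound, which extends the optimality of the red-black ordering to any number of colors.
\end{abstract}

\maketitle

\section{Introduction}

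Sassenfeld's criterion~\cite{Sas51} tests the convergence of the Gau\ss-Seidel method by one forward substitution. Wihler~\cite{Wih22} extended it to the splitting scheme
\begin{equation}\label{eq:it}
\mat P\mat x_{n+1}=(\mat P-\mat A)\mat x_n+\mat b,\qquad n\ge0,
\end{equation}
for $\mat A\mat x=\mat b$, where $\mat A\in\mathbb C^{m\times m}$ and the preconditioner $\mat P$ is an H-matrix. His \emph{Sassenfeld index}
\[
\mu(\mat A,\mat P):=\norm{\MM(\mat P)^{-1}\abs{\mat A-\mat P}\mat e}
\]
bounds the contraction factor of~\eqref{eq:it}; here $\MM(\mat P)=\abs{\diag(\mat P)}-\abs{\off(\mat P)}$ and $\mat e=(1,\ldots,1)^\top$. He proved that $\mat A$ is an H-matrix precisely when $\mu(\mat A,\mat P)<1$ for some $\mat P$.

The preconditioner which that proof assigns to an H-matrix is $\mat A$ itself, whereas Sassenfeld's is triangular. Moreover, the class of H-matrices is invariant under renumbering and rescaling of the unknowns, but the triangular part and the index are not. This suggests a question. \emph{How small can the index of an H-matrix be made with a triangular preconditioner, if we are free to renumber and rescale?} We denote the infimum by $\mu_\star(\mat A)$, and compare it with
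\begin{equation}\label{eq:B}
r:=\sr{\mat B},\qquad\text{where}\quad\mat B=[b_{ij}]:=\abs{\diag(\mat A)}^{-1}\abs{\off(\mat A)}.
\end{equation}

For an M-matrix, $\mu_\star(\mat A)$ turns out to be the Gau\ss-Seidel spectral radius in the best ordering. The Stein-Rosenberg theorem~\cite{SR48} bounds this by $r$. If $\mat B$ is symmetric and irreducible, the work of Kahan~\cite{Kah58} and Varga~\cite{Var59} places the Gau\ss-Seidel spectral radius of every ordering between $r^2$ and $r/(2-r)$. The value $r^2$ belongs to Young's consistent orderings~\cite{You54}, and requires a bipartite graph. Without symmetry the bound $r/(2-r)$ can fail, since a weighted cyclic shift has an ordering with spectral radius $r^{m/(m-1)}$.

More recent work takes other directions. Ordering heuristics were proposed in~\cite{GV90}. For Hermitian positive semi-definite matrices, Oswald and Zhou~\cite{OZ17} obtained a good ordering from the paving theorem, with constants that are not sharp. For randomized and greedy relaxation of H-matrices, the estimates of Frommer and Szyld~\cite{FS23} give the factor $(1-(1-r)/m)^m\ge r$ per $m$ relaxations.

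Our answer is expressed by the means
\begin{equation}\label{eq:Lambda}
\Lambda_q(t):=\frac{t-t^{1/q}}{(q-1)(t^{1/q}-1)}\quad(2\le q<\infty),\qquad
\Lambda_\infty(t):=\frac{t-1}{\log t},\qquad t>1,
\end{equation}
which lead from the geometric to the logarithmic mean of $1$ and $t$. For $0<r<1$, define $\lambda_q(r)\in(0,1)$ by
\begin{equation}\label{eq:lambda}
r\,\Lambda_q\big(1/\lambda_q(r)\big)=1.
\end{equation}
We will show that every H-matrix with $r>0$ satisfies
\[
\mu_\star(\mat A)\le\lambda_\infty(r)<\frac r{2-r},
\]
and that $\lambda_\infty(r)$ is the best bound that depends on $r$ alone. If in addition $\abs{\mat A}$ is symmetric and $-\nu$ is the least eigenvalue of $\mat B$, then
\[
\mu_\star(\mat A)\ge\lambda_q(r)\ge r^2,\qquad q=1+r/\nu.
\]
Both ends of the Kahan-Varga interval are thus improved for the best ordering, the upper one without any symmetry. The upper bound is new, to our knowledge, even for symmetric M-matrices.

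\subsection*{Outline}
After collecting some facts in \S\ref{sc:review}, we reduce the optimal index to a Perron root in \S\ref{sc:index}. There we also show that, without rescaling, it is NP-complete to decide whether some ordering satisfies Sassenfeld's criterion. The upper bound (Thm.~\ref{thm:upper}) is proved in \S\ref{sc:upper}, along with a parallel version and an error estimate in the maximum norm. The lower bound (Thm.~\ref{thm:lower}) and cases of equality follow in \S\ref{sc:lower}. The questions we leave open are stated in \S\ref{sc:concl}.

\subsection*{Notation}
The symbols $\abs{\,\cdot\,}$, $\preceq$ and $\prec$ are understood entry-wise, and $\diag$ and $\off$ give the diagonal and off-diagonal parts of a matrix. We write $\varrho$ for the spectral radius, $\HH$ for the set of non-singular H-matrices of order $m\ge2$, and $\{y\}$ for the fractional part of $y\in\mathbb R$. The Fourier transform is $\widehat g(\xi)=\int_{\mathbb R}g(x)e^{-2\pi\ii x\xi}\,dx$. Throughout, $\mat B$ and $r$ are as in~\eqref{eq:B}.

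\section{A brief review of non-negative matrices and means}\label{sc:review}

We will use the following facts; for the first two see~\cite{BP94}.
\begin{enumerate}[(F1)]
\item A matrix $\mat A$ belongs to $\HH$ if and only if its diagonal entries are non-zero and $r<1$. In this case $\MM(\mat A)^{-1}\succeq\mat0$.\medskip

\item If $\mat C\succeq\mat0$, then $\sr{\mat C}$ is an eigenvalue with a non-negative eigenvector, it is non-decreasing in the entries of $\mat C$, and
\[
\sr{\mat C}=\inf_{\mat x\succ\mat0}\max_i\frac{(\mat C\mat x)_i}{x_i}.
\]
For $\sigma>\sr{\mat C}$, the vector $\mat x=(\I-\mat C/\sigma)^{-1}\mat e$ satisfies $\mat x\succeq\mat e$ and $\mat C\mat x\prec\sigma\mat x$.\medskip

\item For non-singular $\mat A$ and $\mat P\in\HH$ we have $\norm{\I-\mat P^{-1}\mat A}\le\mu(\mat A,\mat P)$; see \cite[Prop.~3.2]{Wih22}.\medskip

\item For $2\le q\le\infty$, integration gives
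\[
\Lambda_q(t)=\int_0^1t^{(1-1/q)y}\,dy\Big/\int_0^1t^{-y/q}\,dy.
\]
Hence $\Lambda_q(t)$ increases strictly from $1$ to $\infty$ with $t$, and \eqref{eq:lambda} has a unique solution. Since $x\mapsto\int_0^1t^{xy}\,dy$ is strictly log-convex, $\Lambda_q(t)$ is also strictly increasing in $q$. It tends to $\Lambda_\infty(t)$ as $q\to\infty$, so that $\lambda_q(r)\to\lambda_\infty(r)$. From $\Lambda_2(t)=\sqrt t$ and $\Lambda_\infty(t)<(1+t)/2$ we obtain
\[
r^2=\lambda_2(r)<\lambda_q(r)<\lambda_\infty(r)<\frac r{2-r},\qquad 2<q<\infty.
\]
For an integer $q$ we have $\Lambda_q(t)=\frac1{q-1}\sum_{k=1}^{q-1}t^{k/q}$.\medskip

\item For $t>1$, the function
\begin{equation}\label{eq:E}
E(y):=t^{\{y\}}+t^{1-\{y\}}=(t-1)\sum_{n\in\mathbb Z}t^{-|y+n|}
\end{equation}
is continuous, even and $1$-periodic, with mean value $2\Lambda_\infty(t)$. Moreover, $t^y+t^{1-y}\ge E(y)$ for all real $y$, because the left-hand side increases with $|y-\frac12|$.
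\end{enumerate}

\section{Optimal Sassenfeld index}\label{sc:index}

For weights $\mat w\succ\mat0$, let $\mat W$ be the diagonal matrix with entries $w_i$, and put
\[
\mu_{\mat w}(\mat A,\mat P):=\mu(\mat W^{-1}\mat A\mat W,\mat W^{-1}\mat P\mat W)
=\max_i\frac{\big(\MM(\mat P)^{-1}\abs{\mat A-\mat P}\mat w\big)_i}{w_i}.
\]
A \emph{staging} $c$ assigns a positive integer $c_i$ to each unknown $i$. It is an \emph{ordering} if these integers are distinct. We call $\mat P$ \emph{$c$-triangular} if its diagonal entries are non-zero and $p_{ij}=0$ whenever $j\neq i$ and $c_j\ge c_i$. Such a matrix lies in $\HH$ by (F1). It is inverted by substitution, and unknowns of the same stage can be treated in parallel.

\begin{definition}[Optimal Sassenfeld index]
For $\mat A\in\HH$, let $\mu_\star(\mat A)$ be the infimum of $\mu_{\mat w}(\mat A,\mat P)$ over all $\mat w\succ\mat0$ and all $\mat P$ that are $c$-triangular for some ordering $c$.
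\end{definition}

The Gau\ss-Seidel preconditioner $\mat P_c$ keeps the diagonal of $\mat A$ and the entries $a_{ij}$ with $c_j<c_i$. Likewise, let $\mat L_c$ keep the entries $b_{ij}$ with $c_j<c_i$, and set
\[
\mat U_c:=\mat B-\mat L_c,\qquad\mat G_c:=(\I-\mat L_c)^{-1}\mat U_c,\qquad\phi_c(t):=\sr{\mat L_c+t\mat U_c}.
\]
The function $\phi_c$ is a classical tool of the Stein-Rosenberg theory, cf.~\cite{Var59}. It does not change under diagonal similarity transformations of $\mat B$. Note that
\begin{equation}\label{eq:muG}
\mu_{\mat w}(\mat A,\mat P_c)=\max_i\frac{(\mat G_c\mat w)_i}{w_i}.
\end{equation}

\begin{proposition}[Reduction to a Perron root]\label{pr:red}
Let $\mat A\in\HH$, let $c$ be a staging, and let $t>1$. If $\mat w\succ\mat0$ and $(\mat L_c+t\mat U_c)\mat w\preceq\mat w$, then $\mu_{\mat w}(\mat A,\mat P_c)\le1/t$. Furthermore, the following are equivalent:
\begin{enumerate}[(i)]
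\item $\mu_{\mat w}(\mat A,\mat P)<1/t$ for some $\mat w\succ\mat0$ and some $c$-triangular $\mat P$;
\item $\phi_c(t)<1$;
\item $\sr{\mat G_c}<1/t$.
\end{enumerate}
In particular, $\mu_\star(\mat A)$ is the minimum of $\sr{\mat G_c}$ over all orderings $c$.
\end{proposition}

\begin{proof}
Multiplying $t\mat U_c\mat w\preceq(\I-\mat L_c)\mat w$ by $(\I-\mat L_c)^{-1}\succeq\I$ gives $t\mat G_c\mat w\preceq\mat w$. By~\eqref{eq:muG}, this is the first claim. The same step with strict inequalities, together with (F2), shows that (ii) implies (iii). By (F2) and~\eqref{eq:muG}, (iii) implies (i).

Now assume (i). For small $\varepsilon>0$, the positive vector $\mat x:=\MM(\mat P)^{-1}(\abs{\mat A-\mat P}\mat w+\varepsilon\mat e)$ satisfies $t\mat x\preceq\mat w$. Thus $\MM(\mat P)\mat x\succ t\abs{\mat A-\mat P}\mat x$, that is,
\[
\big(|p_{ii}|-t|a_{ii}-p_{ii}|\big)x_i>\sum_{j\neq i}\big(|p_{ij}|+t|a_{ij}-p_{ij}|\big)x_j,\qquad i=1,\ldots,m.
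\]
The coefficient on the left is at most $|a_{ii}|$. The coefficient of $x_j$ on the right is at least $|a_{ij}|$, and it equals $t|a_{ij}|$ if $c_j\ge c_i$. Hence $(\mat L_c+t\mat U_c)\mat x\prec\mat x$, and (ii) follows.

Finally, (ii) holds for $t$ close to $1$, since $\sr{\mat B}<1$. The equivalence of (i) and (iii) for all $t>1$ therefore yields the last claim.
\end{proof}

By (F3), the Gau\ss-Seidel matrix $\I-\mat P_c^{-1}\mat A$ has spectral radius at most $\sr{\mat G_c}$. For an M-matrix it coincides with $\mat G_c$. If $r=0$, then the digraph of $\mat B$ is acyclic and $\mu_\star(\mat A)=0$, so we assume $r>0$ from now on.

The weights cannot be dispensed with. If all row sums of $\mat B$ equal $r$, then the first row of any ordering $c$ shows that $\mu(\mat A,\mat P_c)\ge r$. Even Sassenfeld's original criterion is hard to achieve by renumbering alone.

\begin{proposition}[Renumbering without rescaling]
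It is NP-complete to decide whether a rational M-matrix with $r=1/2$ has an ordering $c$ with $\mu(\mat A,\mat P_c)<1$.
\end{proposition}

\begin{proof}
A given ordering is checked by forward substitution. For hardness, take a 3-SAT formula with three distinct literals in each clause. Introduce one unknown for each literal $\ell$ and each clause $C$. Let $\mat A=\I-\mat B$, where $b_{\ell\bar\ell}=1/2$ for complementary literals, $b_{C\ell}=2/3$ for $\ell\in C$, and all other entries vanish. Then $r=1/2$.

Given an ordering $c$, let $\mat s=\mat G_c\mat e$. Of two complementary literals, the earlier has $s_\ell=1/2$ and the later has $s_\ell=1/4$; declare the later one true. We have $s_C\ge\frac23\sum_{\ell\in C}s_\ell$, with equality if $C$ comes after its literals. This bound is less than $1$ exactly when $C$ contains a true literal. Every assignment arises from an ordering with the clauses at the end, so $\norm{\mat s}<1$ can be achieved if and only if the formula is satisfiable.
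\end{proof}

\section{Upper bounds}\label{sc:upper}

\subsection{Placing the unknowns on a circle}
We regard the stages as points on a circle, and weight each entry of $\mat B$ according to the time that has passed since the corresponding unknown was updated. The exchange argument below is modeled on Lov\'asz's partition theorem~\cite{Lov66}. Its combination with Perron weights is known from the paving of non-negative matrices~\cite{BHKW88} and from majority colorings~\cite{GKP17,KS18}. For $N\ge1$, let
\[
K_N(t):=\frac1N\sum_{k=1}^Nt^{k/N}=\frac{t-1}{N(1-t^{-1/N})}.
\]

\begin{proposition}\label{pr:stage}
For $\mat A\in\HH$, $t>1$ and $N\ge1$, there is a staging $c$ with values in $\{1,\ldots,N\}$ such that $\phi_c(t)\le rK_N(t)$.
\end{proposition}

\begin{proof}
Fix $\sigma>r$. By (F2) there are $\mat u,\mat v\succ\mat0$ with $\mat B\mat v\preceq\sigma\mat v$ and $\mat B^\top\mat u\preceq\sigma\mat u$. The numbers $f_{ij}:=u_ib_{ij}v_j$ and $d_i:=u_iv_i$ then satisfy
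\begin{equation}\label{eq:f}
\sum_j(f_{ij}+f_{ji})\le2\sigma d_i,\qquad i=1,\ldots,m.
\end{equation}
Let $\tau=t^{1/N}$, and let $\langle n\rangle\in\{1,\ldots,N\}$ be the residue of $n$ modulo $N$. Define
\[
\Phi(c):=\sum_{i,j}f_{ij}\tau^{\langle c_i-c_j\rangle},\qquad
\Phi_i(c):=\sum_j\Big(f_{ij}\tau^{\langle c_i-c_j\rangle}+f_{ji}\tau^{\langle c_j-c_i\rangle}\Big).
\]
Since $f_{ii}=0$, the difference $\Phi-\Phi_i$ does not depend on $c_i$, and the average of $\Phi_i$ over the $N$ values of $c_i$ is $K_N(t)\sum_j(f_{ij}+f_{ji})$. A minimizer $c$ of $\Phi$ therefore satisfies
\begin{equation}\label{eq:local}
\Phi_i(c)\le2\sigma K_N(t)d_i,\qquad i=1,\ldots,m.
\end{equation}

The entries of $\mat L_c+t\mat U_c$ are $b_{ij}\tau^{\langle c_i-c_j\rangle-(c_i-c_j)}$. Take a non-negative eigenvector for the eigenvalue $\phi_c(t)$, and write its components as $v_i\tau^{-c_i}y_i$. Multiply the $i$-th eigenvalue equation by $u_i\tau^{c_i}y_i$ and sum over $i$. Using $y_iy_j\le(y_i^2+y_j^2)/2$ and~\eqref{eq:local}, we find
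\[
\phi_c(t)\sum_id_iy_i^2=\sum_{i,j}f_{ij}\tau^{\langle c_i-c_j\rangle}y_iy_j
\le\frac12\sum_i\Phi_i(c)y_i^2\le\sigma K_N(t)\sum_id_iy_i^2.
\]
Hence $\phi_c(t)\le\sigma K_N(t)$. As there are only finitely many stagings with $N$ stages, we may let $\sigma\downarrow r$.
\end{proof}

\subsection{The sharp bound for H-matrices}
The extremal examples will be the M-matrices
\begin{equation}\label{eq:Am}
\mat A_m:=\I-\frac r{m-1}\big(\mat e\mat e^\top-\I\big),\qquad0<r<1.
\end{equation}

\begin{theorem}\label{thm:upper}
Every $\mat A\in\HH$ with $r>0$ satisfies
\[
\mu_\star(\mat A)\le\lambda_\infty(r).
\]
In particular, its Gau\ss-Seidel matrix has spectral radius at most $\lambda_\infty(r)$ in some ordering. For each $r\in(0,1)$ the bound is best possible, since $\mu_\star(\mat A_m)=\lambda_m(r)\to\lambda_\infty(r)$ as $m\to\infty$.
\end{theorem}

\begin{proof}
Breaking the ties of a staging turns it into an ordering, and does not increase any entry of $\mat L_c+t\mat U_c$. Moreover, $K_N(t)\to\int_0^1t^y\,dy=\Lambda_\infty(t)$ as $N\to\infty$. Thus Prop.~\ref{pr:stage} gives
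\[
\min_{\text{orderings }c}\phi_c(t)\le r\Lambda_\infty(t),\qquad t>1.
\]
For $t<1/\lambda_\infty(r)$ the right-hand side is less than $1$, so that $\mu_\star(\mat A)<1/t$ by Prop.~\ref{pr:red}. Letting $t\uparrow1/\lambda_\infty(r)$ proves the bound.

All orderings of $\mat A_m$ are equivalent. For $c_i=i$, the positive vector with components $t^{-i/m}$ is an eigenvector of $\mat L_c+t\mat U_c$ with eigenvalue $r\Lambda_m(t)$. Hence $\mu_\star(\mat A_m)=\lambda_m(r)$, and (F4) completes the proof.
\end{proof}

We note that $1-\lambda_\infty(r)\sim2(1-r)$ as $r\to1$, and $\lambda_\infty(r)\sim r/\log(1/r)$ as $r\to0$. The familiar gain of a factor two over the Jacobi rate $r$ is thus available, in the limit $r\to1$, for all H-matrices.

\begin{remark}[Other relaxation strategies]
On $\mat A_m$, no greedy, random or other sequence of single-row relaxations has a better worst-case rate. To see this, start from the error $\mat e$. Regard its components as written at steps $0,\ldots,m-1$, and number the relaxations $m,m+1,\ldots$. With $\zeta=\lambda_m(r)^{1/m}$, the error written at step $n$ is at least $\zeta^n$. Indeed, for $n\ge m$ it is $r/(m-1)$ times a sum of $m-1$ errors written at distinct earlier steps. By induction it is at least $\frac r{m-1}\sum_{k=1}^{m-1}\zeta^{n-k}=\zeta^n$.
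\end{remark}

The same method gives the sharp bound when the number of parallel stages is prescribed.

\begin{corollary}[Parallel substitution]
Let $0<r<1$ and $N\ge1$, and define $\lambda\in(0,1)$ by $rK_N(1/\lambda)=1$. Every $\mat A\in\HH$ with $\sr{\mat B}=r$ has a staging $c$ with at most $N$ stages such that $\sr{\mat G_c}\le\lambda$. No smaller number has this property for all $m$.
\end{corollary}

\begin{proof}
The bound follows from Props.~\ref{pr:stage} and~\ref{pr:red} on letting $t\uparrow1/\lambda$.

For sharpness, consider a staging of $\mat A_m$ with $m_k\ge0$ unknowns in stage $k=1,\ldots,N$. Then $\mat L_c+t\mat U_c=\frac r{m-1}(\mat C-t\I)$, where $\mat C$ has the entry $1$ if $c_j<c_i$ and $t$ otherwise. Let $\mat C\mat y=\kappa\mat y$ with $\mat y\succ\mat0$, and put
\[
\xi_k:=\sum_{c_j<k}y_j+t\sum_{c_j\ge k}y_j>0,\qquad k=1,\ldots,N+1.
\]
As $\kappa y_i=\xi_{c_i}$, we have $\xi_{k+1}=(1-(t-1)m_k/\kappa)\xi_k$. Also $\xi_{N+1}=\xi_1/t$. The inequality of arithmetic and geometric means yields $t^{-1/N}\le1-(t-1)m/(N\kappa)$, that is, $\kappa\ge mK_N(t)$. Hence
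\[
\phi_c(t)\ge\frac r{m-1}\big(mK_N(t)-t\big).
\]
For fixed $t>1/\lambda$ and large $m$ this exceeds $1$, and so $\sr{\mat G_c}\ge1/t$ for every such staging.
\end{proof}

\subsection{Application to splitting methods}
For strictly diagonally dominant matrices with symmetric moduli, the weights can be kept within a fixed range. This gives an unweighted estimate that holds from the first sweep on.

\begin{proposition}[Error estimate]
Let $\abs{\mat A}$ be symmetric, with non-zero diagonal entries and $0<\norm{\mat B}<1$, and let $\lambda=\lambda_\infty(\norm{\mat B})$. There are an ordering $c$ and weights $\lambda<w_i\le1$ such that $\mu_{\mat w}(\mat A,\mat P_c)\le\lambda$. For any $\mat x_0$, the iteration~\eqref{eq:it} with $\mat P=\mat P_c$ satisfies
\[
\norm{\mat x-\mat x_n}\le\lambda^{n-1}\norm{\mat x-\mat x_0},\qquad n\ge1.
\]
\end{proposition}

\begin{proof}
Let $t=1/\lambda$. By (F5), the sum $\sum_{i<j}|a_{ij}|E(\theta_i-\theta_j)$ attains its minimum over $\mathbb R^m$ at a point with all $\theta_i\in[0,1)$. Then $\theta_i$ minimizes
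\[
h_i(y):=\sum_{j\neq i}|a_{ij}|E(y-\theta_j).
\]
The derivative of $E$ jumps downward at the integers and is continuous elsewhere. A downward jump of $h_i'$ is impossible at a minimum. Hence $\theta_i\neq\theta_j$ whenever $j\neq i$ and $a_{ij}\neq0$, and $h_i'(\theta_i)=0$. The latter equation says that the two terms of $E$ in~\eqref{eq:E} contribute equally to $h_i(\theta_i)$. Therefore,
\[
\sum_{j\neq i}|a_{ij}|t^{\{\theta_i-\theta_j\}}=\frac12h_i(\theta_i)\le\frac12\int_0^1h_i(y)\,dy
=\Lambda_\infty(t)\sum_{j\neq i}|a_{ij}|\le|a_{ii}|.
\]
Order the unknowns by increasing $\theta_i$, and put $w_i=t^{-\theta_i}$. The last inequality then reads $(\mat L_c+t\mat U_c)\mat w\preceq\mat w$. The claims follow from Prop.~\ref{pr:red} and (F3), since $\norm{\mat W}\norm{\mat W^{-1}}\le1/\lambda$.
\end{proof}

\begin{remark}[Computing a staging]
No global minimizer is needed in Prop.~\ref{pr:stage}. Fix $0<\varepsilon\le1$ and $\mat u,\mat v$ satisfying~\eqref{eq:f}. Choose $c_1,c_2,\ldots$ in turn, each minimizing the terms of $\Phi$ that link it to its predecessors. This gives $\Phi\le\sigma K_N(t)\sum_id_i$. As long as some $\Phi_i$ exceeds $2(1+\varepsilon)\sigma K_N(t)d_i$, move $i$ to its best stage. Each move lowers $\Phi$ by more than $2\varepsilon\sigma K_N(t)d_i$. After at most $\sum_id_i/(2\varepsilon\min_id_i)$ moves we have $\phi_c(t)\le(1+\varepsilon)\sigma K_N(t)$.

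If the row and column sums of $\mat B$ are at most $\sigma$, we may take $\mat u=\mat v=\mat e$, and $m/(2\varepsilon)$ moves suffice. In general, take $\mat u,\mat v$ from (F2) and replace $b_{ij}$ by $b_{ij}\sqrt{u_iv_j/(u_jv_i)}$, which is a diagonal similarity. The symmetric part $\mat S$ of the new matrix has spectral norm at most $\sigma$, by (F2) applied to the vector with components $\sqrt{u_iv_i}$. Hence
\[
\mat z:=\Big(\I-\frac{\mat S}{(1+\varepsilon)\sigma}\Big)^{-1}\mat e
\quad\text{satisfies}\quad\mat z\succeq\mat e,\quad\|\mat z\|_2^2\le4m/\varepsilon^2.
\]
For the new matrix, \eqref{eq:f} holds with the pair $(\mat z,\mat z)$ and the constant $(1+\varepsilon)\sigma$. Three linear solves and at most $2m/\varepsilon^3$ moves thus give $\phi_c(t)\le(1+\varepsilon)^2\sigma K_N(t)$. These solves may cost as much as the original system.
\end{remark}

\section{Lower bounds}\label{sc:lower}

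In this section $\abs{\mat A}$ is symmetric. Then $\mat B$ is diagonally similar to a symmetric non-negative matrix with zero trace, so its least eigenvalue $-\nu$ satisfies $0<\nu\le r$. The number
\begin{equation}\label{eq:q}
q:=1+r/\nu\ge2,
\end{equation}
which need not be an integer, is Hoffman's lower bound~\cite{Hof70} for the chromatic number of the graph of $\mat A$.

\subsection{An auxiliary function}
We will bound an energy on the circle by the linear programming method, in the form used by Cohn and Kumar~\cite{CK07}. Auxiliary functions of the following kind occur in their proof of the universal optimality of $\mathbb Z$. Ours is a modification of the majorant of $e^{-\alpha|x|}$ due to Graham and Vaaler~\cite{GV81}, see also~\cite{CV10}, and we verify its properties directly.

\begin{proposition}\label{pr:g}
For every $\alpha>0$ there is an even continuous function $g:\mathbb R\to\mathbb R$, with $g(x)=O(x^{-2})$ as $|x|\to\infty$, such that $\widehat g$ vanishes outside $(-1,1)$ and
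\[
g(x)\le e^{-\alpha|x|},\qquad\widehat g(\xi)\ge0,\qquad\widehat g(0)-g(0)=\frac2{e^\alpha-1}.
\]
\end{proposition}

\begin{proof}
We use the elementary inequalities
\begin{equation}\label{eq:cusa}
3\sin y\le y(2+\cos y),\qquad3\sinh y\le y(2+\cosh y),\qquad y\ge0.
\end{equation}
The first holds because $y-3\sin y/(2+\cos y)$ has the derivative $(1-\cos y)^2/(2+\cos y)^2$, and the second is proved in the same way. Define
\[
M(x):=\frac{\sin^2\pi x}{\pi^2}\sum_{n\in\mathbb Z}e^{-\alpha|n|}\left(\frac1{(x-n)^2}-\frac{\alpha\sgn n}{x-n}\right),\qquad
\delta:=\frac{\sinh\alpha-\alpha}{\cosh\alpha-1},
\]
and
\[
g(x):=M(x)-\delta\,\frac{\sin^2\pi x}{\pi^2x^2}.
\]
This is an even entire function with $g(0)=1-\delta$. By~\eqref{eq:cusa} we have $0<\delta\le\alpha/3$.

We first compute the Fourier transform. Insert the identities
\[
\frac{\sin^2\pi x}{\pi^2x^2}=\int_{-1}^1(1-|\xi|)e^{2\pi\ii x\xi}\,d\xi,\qquad
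\frac{\sin^2\pi x}{\pi^2x}=\frac1{2\pi\ii}\int_{-1}^1\sgn(\xi)e^{2\pi\ii x\xi}\,d\xi,
\]
and sum the geometric series. This gives $g(x)=\int_{-1}^1\widehat g(\xi)e^{2\pi\ii x\xi}\,d\xi$ with
\[
\widehat g(\xi)=(1-|\xi|)\left(\frac{\sinh\alpha-\alpha\,\eta^{-1}\sin\eta}{\cosh\alpha-\cos\eta}-\delta\right),\qquad\eta:=2\pi(1-|\xi|).
\]
The function $\widehat g$ is continuous and piecewise smooth, and vanishes at $\pm1$. Two integrations by parts give the decay of $g$. Furthermore, $\widehat g(0)=\coth(\alpha/2)-\delta$, which yields the stated value of $\widehat g(0)-g(0)$. Finally, by~\eqref{eq:cusa},
\begin{align*}
\sinh\alpha-\alpha\frac{\sin\eta}\eta&=\delta(\cosh\alpha-1)+\alpha\Big(1-\frac{\sin\eta}\eta\Big)\\
&\ge\delta(\cosh\alpha-1)+\frac\alpha3(1-\cos\eta)\ge\delta(\cosh\alpha-\cos\eta),
\end{align*}
so that $\widehat g\ge0$.

It remains to prove $g(x)\le e^{-\alpha x}$ for $x>0$. Let $\gamma(y)=y/(1-e^{-y})$. For $y>0$ we have $\gamma(y)=\sum_{n\ge0}ye^{-ny}$ and $\gamma(-y)=\sum_{n\ge1}ye^{-ny}$. For $0<x<1$, term-wise integration gives $\int_{\mathbb R}\gamma(y)e^{-xy}\,dy=\pi^2/\sin^2\pi x$, and hence
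\[
\frac{\pi^2}{\sin^2\pi x}\,e^{-\alpha x}=\int_{\mathbb R}\gamma(y-\alpha)e^{-xy}\,dy.
\]
In the same way, treating the terms with $n\le0$ and $n\ge1$ separately,
\[
\frac{\pi^2}{\sin^2\pi x}\,M(x)=\int_0^\infty\big(\gamma(y+\alpha)-\alpha\big)e^{-xy}\,dy+\int_{-\infty}^0\gamma(y-\alpha)e^{-xy}\,dy.
\]
The function $\beta(y):=\gamma(y)-y/2=\frac y2\coth\frac y2$ is even. Subtracting the two identities, we obtain
\begin{equation}\label{eq:rep}
M(x)-e^{-\alpha x}=\frac{\sin^2\pi x}{\pi^2}\int_0^\infty\psi(y)e^{-xy}\,dy,\qquad\psi(y):=\beta(\alpha+y)-\beta(\alpha-y).
\end{equation}
Since $\psi$ is bounded, \eqref{eq:rep} extends to all $x>0$ by analytic continuation. By~\eqref{eq:cusa},
\[
\beta'''(y)=\frac{3\sinh y-y(2+\cosh y)}{8\sinh^4(y/2)}\le0,\qquad y>0.
\]
Thus the even function $\beta''$ is non-increasing on $[0,\infty)$, and $\psi''(y)=\beta''(\alpha+y)-\beta''(\alpha-y)\le0$ for $y\ge0$. As $\psi(0)=0$ and $\psi'(0)=2\beta'(\alpha)=\delta$, we conclude that $\psi(y)\le\delta y$. The integral in~\eqref{eq:rep} is therefore at most $\delta/x^2$, as required.
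\end{proof}

\subsection{A bound of Hoffman type}
A \emph{coloring} of $\mat A$ is a staging in which $c_i\neq c_j$ whenever $b_{ij}\neq0$. Listing the color classes one after another gives a multicolor ordering with the same preconditioner $\mat P_c$.

\begin{theorem}\label{thm:lower}
Let $\mat A\in\HH$, with $\abs{\mat A}$ symmetric and $r>0$, and let $q$ be given by~\eqref{eq:q}. Then
\[
\lambda_q(r)\le\mu_\star(\mat A)\le\lambda_\infty(r).
\]
If $\mat A$ is irreducible, $q$ is an integer, and $c$ is a coloring with values in $\{1,\ldots,q\}$, then $\sr{\mat G_c}=\mu_\star(\mat A)=\lambda_q(r)$.
\end{theorem}

\begin{proof}
The upper bound is Thm.~\ref{thm:upper}. Since $\phi_c$ is invariant under diagonal similarity, we may assume that $\mat B$ is symmetric. Let $\mat v\succeq\mat0$ satisfy $\mat B\mat v=r\mat v$ and $\|\mat v\|_2=1$.

Fix an ordering $c$, a number $t>1$, and $\kappa>\phi_c(t)$. By (F2) there is $\mat x\succ\mat0$ with $(\mat L_c+t\mat U_c)\mat x\preceq\kappa\mat x$. Define $\theta_i$ by $x_i=v_it^{-\theta_i}$ if $v_i>0$, and put $\theta_i=0$ otherwise. Multiply the $i$-th inequality by $v_i^2/x_i$, sum over $i$, and discard the non-negative terms with $v_iv_j=0$. By (F5),
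\begin{equation}\label{eq:energy}
\kappa\ge\sum_{c_j<c_i}b_{ij}v_iv_j\Big(t^{\theta_i-\theta_j}+t^{1-(\theta_i-\theta_j)}\Big)
\ge\frac12\sum_{i,j}b_{ij}v_iv_jE(\theta_i-\theta_j).
\end{equation}
The ordering no longer appears on the right.

Let $\tau=t^{1/q}$, and take $g$ from Prop.~\ref{pr:g} with $\alpha=\log\tau$. Then $g(qy)\le t^{-|y|}$. By Poisson summation,
\[
T(y):=\sum_{n\in\mathbb Z}g\big(q(y+n)\big)=\frac1q\sum_{l\in\mathbb Z,\ |l|<q}\widehat g(l/q)e^{2\pi\ii ly}.
\]
The series in~\eqref{eq:E} shows that $E\ge(t-1)T$. We also have $T(0)\le g(0)+2/(t-1)$. The sum $\sum_{i,j}b_{ij}v_iv_je^{2\pi\ii l(\theta_i-\theta_j)}$ is a Rayleigh quotient of $\mat B$. It equals $r$ for $l=0$, and is at least $-\nu$ for every $l$. Since $\widehat g\ge0$ and $r+\nu=q\nu$, we deduce that
\begin{align*}
\sum_{i,j}b_{ij}v_iv_jT(\theta_i-\theta_j)&\ge\frac{r+\nu}q\,\widehat g(0)-\nu T(0)\\
&\ge\nu\Big(\widehat g(0)-g(0)-\frac2{t-1}\Big)=2\nu\Big(\frac1{\tau-1}-\frac1{t-1}\Big).
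\end{align*}
Inserting this into~\eqref{eq:energy} gives $\kappa\ge\nu(t-\tau)/(\tau-1)=r\Lambda_q(t)$. Thus
\[
\phi_c(t)\ge r\Lambda_q(t)\qquad\text{for all orderings $c$ and all }t>1.
\]
Taking $t=1/\lambda_q(r)$ in Prop.~\ref{pr:red} proves the lower bound.

Now let $\mat A$ be irreducible, so that $\mat v\succ\mat0$, and let $c$ be a coloring with $q$ colors. We first recall the known regularity of such colorings, cf.~\cite{ABV24}. With $\omega=e^{2\pi\ii/q}$, let $\mat z_l$ be the unit vector with components $v_j\omega^{lc_j}$. Then
\[
\sum_{l=0}^{q-1}\mat z_l^*\mat B\mat z_l=q\sum_{c_i=c_j}b_{ij}v_iv_j=0=r-(q-1)\nu.
\]
The term with $l=0$ equals $r$, and the others are at least $-\nu$. This forces $\mat B\mat z_l=-\nu\mat z_l$ for $1\le l<q$. The restriction of $\mat v$ to color $k$ is $\mat v_k=q^{-1}\sum_l\omega^{-lk}\mat z_l$, and so $\mat B\mat v_k=\nu(\mat v-\mat v_k)$. In other words,
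\[
\sum_{j:\,c_j=k}b_{ij}v_j=\nu v_i\qquad\text{whenever }c_i\neq k.
\]
For the positive vector with components $w_i=v_i\tau^{-c_i}$, it follows that
\[
(\mat L_c+t\mat U_c)\mat w=\nu(\tau+\cdots+\tau^{q-1})\mat w=r\Lambda_q(t)\mat w.
\]
Hence $\phi_c(t)=r\Lambda_q(t)$, and $\sr{\mat G_c}=\lambda_q(r)$ by Prop.~\ref{pr:red}.
\end{proof}

For a bipartite graph we have $q=2$, and we recover the optimality of the red-black ordering with its rate $r^2$. For a connected graph that is not bipartite we have $\nu<r$, so the lower bound is strictly larger than $r^2$.

\begin{example}[Triangular grid]
Consider the periodic $n\times n$ grid, where $3$ divides $n$, with neighbors at the offsets $\pm(1,0)$, $\pm(0,1)$ and $\pm(1,1)$. Let $\mat A$ have the diagonal entries $6+\varepsilon$, with $\varepsilon>0$, and the entry $-1$ for each pair of neighbors. The adjacency eigenvalues are $|1+e^{\ii\xi_1}+e^{-\ii\xi_2}|^2-3$ with $\xi_1,\xi_2\in\frac{2\pi}n\mathbb Z$. Their extreme values are $6$ and $-3$, so $r=6/(6+\varepsilon)$ and $q=3$. Coloring the point $(k,l)$ by $k+l$ modulo $3$ therefore minimizes the Gau\ss-Seidel spectral radius among all $(n^2)!$ orderings. The minimum is
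\[
\lambda_3(r)=\bigg(\frac{r+\sqrt{r^2+8r}}4\bigg)^3.
\]
For $r=1/2$ we have $\lambda_3(r)\approx0.2626$ and $\lambda_\infty(r)\approx0.2847$, while the Kahan-Varga interval is $[1/4,1/3]$.
\end{example}

\begin{example}[Integral equations]
Let $\mat A=\I-\mat C$, where $\mat C\succeq\mat0$ is symmetric positive semi-definite, $\sr{\mat C}<1$, and the diagonal entries of $\mat C$ are at most $\varepsilon<1$. Then $\nu\le\varepsilon/(1-\varepsilon)$. Such matrices, with $\varepsilon=O(1/m)$, arise from equal-weight quadrature of contractive integral equations of the second kind with a bounded, non-negative, positive semi-definite kernel. If $\varepsilon\to0$ and $r\to r_0\in(0,1)$, then $q\to\infty$, and Thm.~\ref{thm:lower} shows that $\mu_\star(\mat A)\to\lambda_\infty(r_0)$. The logarithmic mean thus determines the limiting optimal rate for this whole class.
\end{example}

\section{Conclusions}\label{sc:concl}

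Renumbering and rescaling bring the Sassenfeld index of any H-matrix with $r>0$, with a triangular preconditioner, arbitrarily close to $\lambda_\infty(r)$ or below. This is the best guarantee in terms of $r$ alone. For matrices with symmetric moduli, the least Jacobi eigenvalue limits any further gain, and for irreducible ones the limit is reached whenever Hoffman's bound equals the chromatic number.

We have not determined the worst case for a fixed order $m$. By Thm.~\ref{thm:upper} it lies between $\lambda_m(r)$ and $\lambda_\infty(r)$, and we expect that the matrix~\eqref{eq:Am} is extremal. We also do not know whether the maximum norm estimate of \S\ref{sc:upper} holds without symmetry, with a constant independent of $m$.

\end{document}
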